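# On the Factorial Error-Propagation of Hotelling's Deflation for Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflation computes principal components one at a time, so every round inherits the errors of the earlier ones. Liao, Kim, Barnum and Kyrillidis bounded the growth of these errors by a factor $3+2\lambda_j/\mathcal T_j$ per round, where $\lambda_j$ is the $j$-th eigenvalue and $\mathcal T_j$ its gap. We determine how far this factor can be reduced when the sub-routine may use correct prior knowledge, by searching a set that contains the true eigenvectors.

We study two cases. *i)* For an arbitrary set, the right factor is exactly $\sqrt{\lambda_j/\mathcal T_j}$. For every spectrum, our upper and lower bounds on the final error differ by a factor of 6. *ii)* The same growth, up to a constant per round, occurs in ordinary sparse PCA, on an explicit matrix whose leading eigenvectors have ten nonzero entries each. As a result, Hotelling's, projection and Schur complement deflation can need more than $K^K$ Gaussian samples to estimate $K$ sparse components, even with an exact sub-routine. PCA without the sparsity constraint needs only polynomially many samples on this instance. We prove that the same holds for Mackey's generalized deflation.

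## 1 Introduction

Principal Component Analysis (PCA) summarizes a covariance matrix $\Sigma\in\mathbb R^{d\times d}$ by its leading eigenvectors $u_1,\dots,u_K$. Often these vectors are known to lie in a set $\mathcal C$ of unit vectors. The single-component problem is then

$$
\max_{x\in\mathcal C}\ x^\top\Sigma x. \tag{1}
$$

Classical PCA takes $\mathcal C$ to be the whole sphere. Sparse PCA takes the unit vectors with at most $s$ nonzero entries.

To obtain several components, one usually alternates between solving (1) and removing the solution from the matrix (Hotelling, 1933; d'Aspremont et al., 2007; Mackey, 2008).

> **Algorithm 1: Deflation with a constrained, inexact sub-routine**
>
> **Input:** matrix $\Sigma_1$; number of components $K$; set $\mathcal C$.
>
> For $k=1,\dots,K$:
> 1. Compute a unit vector $v_k$ that approximates a maximizer $\hat u_k$ of $x^\top\Sigma_kx$ over $\mathcal C$.
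> 2. Set $\rho_k=v_k^\top\Sigma_kv_k$ and $\Sigma_{k+1}=\Sigma_k-\rho_kv_kv_k^\top$.
>
> **Output:** $v_1,\dots,v_K$.

If $\Sigma_1=\Sigma$ and every round is exact, then $v_k=u_k$ whenever $\mathcal C$ contains $u_1,\dots,u_K$. The constraint matters only once an error has been made. For the whole sphere and small tolerances $\|v_k-\hat u_k\|\le\delta_k$, Liao et al. (2024, Theorem 3.1) proved

$$
\|v_k-u_k\|\le 5\sum_{i=1}^k\frac{\lambda_i}{\lambda_k}\,\delta_i\prod_{j=i+1}^k\Big(3+\frac{2\lambda_j}{\mathcal T_j}\Big),\qquad \mathcal T_j=\lambda_j-\lambda_{j+1}. \tag{2}
$$

They observed that the product is factorial in $k$ when $\lambda_j=1/j$, and they reduced its base to 8 for power iteration. We ask whether a product of this kind can really occur, and what its factors must be.

One instance of our results shows what is at stake. For large $K$ there is a Gaussian distribution in dimension $3K+15$ whose top $K$ eigenvalues lie in $[0.99,1]$, with gaps of order $1/K$, and whose top $K$ eigenvectors are 10-sparse. Plain PCA estimates these vectors to accuracy $c/\sqrt K$ from $O(K^4)$ samples. Algorithm 1, given the true sparsity and an exact solver, fails to reach that accuracy from $K^K$ samples. Giving it the true supports does not help.

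Our contributions are as follows.

- Theorems 3.1 and 3.2 show that each factor in (2) can be replaced by $\sqrt{\lambda_j/\mathcal T_j}$, for every $\mathcal C$. For every spectrum, the resulting bound is the best one valid for all $\mathcal C$, up to a factor of 6.
- Theorem 4.2 realizes this growth in sparse PCA, for three standard deflation rules. Theorem 4.3 gives the sample lower bound above. Theorem 4.4 gives a lower bound on the number of steps of truncated power iteration.
- Theorem 4.5 shows that squared errors only add up under the generalized deflation of Mackey (2008). This separates it from the other three rules by a factorial amount.

**Related work.** Without a constraint, errors need not grow exponentially. Lin et al. (2021) bound the backward error of Hotelling's deflation polynomially in $K$ and $\lambda_1/\lambda_K$. Allen-Zhu and Li (2016) and Jambulapati et al. (2024) prove gap-free guarantees for projection deflation. The constraint is therefore essential to our lower bounds, which show that such stability does not carry over to sparse sub-routines.

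For sparse PCA, Mackey (2008) compared several deflation rules and found generalized deflation to be typically the best in experiments. Asteris et al. (2015) showed that greedy extraction can lose variance when the supports must be disjoint. There the exact greedy solution is already suboptimal, whereas in our setting it is the ground truth.

The closest negative result is due to Kumar et al. (2026). They show that one inexact projection step can make the top eigenvector of the deflated matrix dense, so that single-component guarantees cannot be applied again. Their example concerns a single step. We bound the error of the output from below and find its growth rate in $K$. Methods that estimate the whole subspace at once avoid deflation (Ma, 2013; Vu and Lei, 2013).

As for technique, we track the Frobenius distance to the ideally deflated matrix, as Liao et al. (2024) do. Comparing a constrained maximizer with the truth through a curvature inequality is a device we take from Vu and Lei (2013).

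## 2 Problem Setup and Notations

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A term $O(x)$ is a scalar, vector or matrix whose norm is at most a universal constant times $x$. Deflation does not depend on the sign of $v_k$, so distances between unit vectors are taken up to sign, and we arrange $v_k^\top u_k\ge0$.

**Problem setup.** We work under the assumption of Liao et al. (2024).

**Assumption 2.1.** $\Sigma$ is symmetric, with eigenvalues $1=\lambda_1>\dots>\lambda_d>0$ and orthonormal eigenvectors $u_1,\dots,u_d$.

Fix $K<d$. For $k\le K$, let $\tau_k=\mathcal T_k/\lambda_k$ be the relative gap, and put $\phi_k=\sqrt{\tau_k}$. Let $P_k$ project onto $\operatorname{span}(u_1,\dots,u_{k-1})$, and define

$$
Q_k=I-P_k,\qquad \Sigma_k^*=\sum_{j\ge k}\lambda_ju_ju_j^\top,\qquad \Delta_k=\Sigma_k-\Sigma_k^*,\qquad H_k=\lambda_kI-\Sigma_k^*.
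$$

Here $\Sigma_k^*$ is the ideally deflated matrix. We have $0\preceq H_k\preceq\lambda_kI$ and $H_ku_k=0$, and

$$
x^\top H_kx\ \ge\ \lambda_k\|P_kx\|^2+\mathcal T_k\|Q_{k+1}x\|^2\qquad\text{for all }x. \tag{3}
$$

We use two published results.

**Lemma 2.2** (Weyl; Davis and Kahan, 1970, in the form of Yu et al., 2015). *Let $A$ and $E$ be symmetric. The $j$-th eigenvalues of $A$ and $A+E$ differ by at most $\|E\|$. If the $j$-th eigenvalue of $A$ is at distance $g>0$ from all the others, then the sine of the angle between the $j$-th eigenvectors is at most $2\|E\|/g$.*

**Lemma 2.3** (Koltchinskii and Lounici, 2017). *Let $\widehat\Sigma=\frac1n\sum_iX_iX_i^\top$ for independent $X_i\sim N(0,\Sigma)$ with $\|\Sigma\|=1$. Then $\mathbb E\|\widehat\Sigma-\Sigma\|=O\big(\max\{\sqrt{\operatorname{tr}\Sigma/n},\ \operatorname{tr}\Sigma/n\}\big)$.*

## 3 Constraint-Agnostic Error Propagation

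In this section $\Sigma_1=\Sigma$. We know only that $\mathcal C$ is a compact set of unit vectors containing $u_1,\dots,u_K$, and that $\|v_k-\hat u_k\|\le\delta_k$. Define

$$
R_k=\sum_{i=1}^k\frac{\lambda_i}{\lambda_k}\,\delta_i\prod_{j=i+1}^k\sqrt{\frac{\lambda_j}{\mathcal T_j}}. \tag{4}
$$

The next two theorems hold for a small enough universal constant $c>0$.

**Theorem 3.1.** *If $R_K\le c$, then every run of Algorithm 1 satisfies $\|v_k-u_k\|\le3R_k$ for all $k\le K$.*

**Theorem 3.2.** *For every $\Sigma$ satisfying Assumption 2.1 and all tolerances with $R_K\le c$, there are a finite set $\mathcal C\supseteq\{u_1,\dots,u_K\}$ and a run of Algorithm 1 such that $\|v_k-u_k\|\ge R_k/2$ for all $k\le K$.*

**Remark 1.** Theorem 3.1 includes the unconstrained case and improves every term of (2). When $R_K>c$, we may scale the tolerances down and apply Theorem 3.2. So the worst-case error is $\Theta(\min\{1,R_K\})$ with no smallness assumption.

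The two theorems determine the work required of a linearly convergent sub-routine.

**Corollary 3.3.** *Suppose that $t$ steps of the sub-routine guarantee only $\delta_k=c_0\alpha_k^t$, with $\alpha_k\in(0,1)$. Let $\varepsilon<c/2$. All errors are at most $\varepsilon$ if*

$$
t\ \ge\ \max_{k\le K}\ \frac{\log\frac{3Kc_0\lambda_k}{\varepsilon\lambda_K}+\frac12\sum_{j=k+1}^K\log\frac{\lambda_j}{\mathcal T_j}}{\log\alpha_k^{-1}}.
$$

*The same condition with $3K$ replaced by $1/2$ is necessary for this guarantee to hold for all $\mathcal C$ and all runs.*

Indeed, the first condition makes each summand of $R_K$ at most $\varepsilon/(3K)$. If the second fails, then one summand exceeds $2\varepsilon$.

### 3.1 Proof Overview

Let $F_k=\|\Delta_k\|_F/\sqrt2$. The square root in (4) arises as follows. To first order, $\Delta_k$ couples $u_k$ only to directions that have already been removed. These have curvature $\lambda_k$ by (3), so moving along them gains at most $F_k^2/\lambda_k$ in the objective. Moving a distance $z$ towards $u_{k+1}$ costs only $\mathcal T_kz^2$. A constraint that ties the two movements together can therefore force $z\approx F_k/\sqrt{\lambda_k\mathcal T_k}$, but no more.

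**Lemma 3.4.** *Suppose $R_k$ is below a small universal constant, and*

$$
F_k\le2\phi_k\lambda_kR_k,\qquad\|Q_k\Delta_kQ_k\|\le24\,\mathcal T_kR_k^2. \tag{5}
$$

*Let $x$ be a unit vector with $x^\top\Sigma_kx\ge u_k^\top\Sigma_ku_k$. Then*

$$
\|x-u_k\|\le \frac{2F_k}{\lambda_k\phi_k}+O(R_k^{3/2}).
$$

*If also $\|v_k-x\|\le\delta_k$, then $\rho_k=\lambda_k(1+O(R_k^2))$ and*

$$
F_{k+1}\le F_k/\phi_k+\lambda_k\delta_k+O(\lambda_kR_k^{3/2}).
$$

Without its last term, this is the recursion satisfied by $\lambda_kR_k$. The last term does not accumulate, because $R_k$ grows geometrically for every spectrum.

**Lemma 3.5.** *The sequence $R_k$ is nondecreasing, and $\sum_{j<k}\lambda_jR_j^2\le\frac43\mathcal T_kR_k^2$. Moreover, if $y_1=0$ and*

$$
y_{j+1}\le y_j/\phi_j+\lambda_j\delta_j+C\lambda_jR_j^{3/2}\qquad(j\le k),
$$

*then $y_{k+1}\le(1+5C\sqrt{R_k})\lambda_kR_k$. This implication also holds with both inequalities reversed and $C\ge0$ replaced by $-C$.*

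Appendix A proves the lemmas and both theorems.

## 4 Error Propagation When Using Sparse Sub-routines

The set in Theorem 3.2 is tailored to the run. We now fix $\mathcal C$ to be the set of all unit vectors with at most ten nonzero entries. In Step 2 of Algorithm 1 we allow any of the following rules (Mackey, 2008), written for $A=\Sigma_k$ and $v=v_k$:

$$
\underbrace{A-(v^\top Av)vv^\top}_{\text{Hotelling}},\qquad
\underbrace{(I-vv^\top)A(I-vv^\top)}_{\text{projection}},\qquad
\underbrace{A-\frac{Avv^\top A}{v^\top Av}}_{\text{Schur complement}}. \tag{6}
$$

Call round $k$ *stationary* if $v_k\in\mathcal C$ is an eigenvector of the principal submatrix of $\Sigma_k$ on the support of $v_k$. An exact solver of (1) is stationary. So is an oracle that knows the true support and solves the eigenproblem on it.

Throughout this section, $\tau_0$ and $c$ are small positive universal constants.

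**Assumption 4.1.** We have $\tau_k\le\tau_0$ for $k\le K$, and $\tau_{k+1}/\tau_k\in[\frac12,2]$ for $k<K$. At least $2K+14$ eigenvalues are at most $\lambda_K/2$.

**Theorem 4.2.** *For every spectrum satisfying Assumptions 2.1 and 4.1, there is a matrix $\Sigma$ with that spectrum such that $u_1,\dots,u_K$ have exactly ten nonzero entries each, and the following holds. For every $\delta\in(0,1]$ there is $v_1\in\mathcal C$ with $\|v_1-u_1\|\le\delta$ such that, if $\Sigma_1=\Sigma$ and rounds $2,\dots,K$ are stationary, then under any rule in (6)*

$$
\max_{k\le K}\|v_k-u_k\|\ \ge\ \min\Bigg\{c\min_{k\le K}\sqrt{\tau_k},\ \ \frac\delta2\prod_{j=2}^K\frac1{14}\sqrt{\frac{\lambda_j}{\mathcal T_j}}\Bigg\}.
$$

**Remark 2.** This matches Theorem 3.1 up to a constant per round. For $\lambda_j=1/j$ and $d\ge4K+14$, place the first $\lceil1/\tau_0\rceil$ eigenvalues on coordinates of their own, and apply the theorem to the rest after rescaling. A single error is then multiplied by $\sqrt{K!}\,e^{-O(K)}$, unless some output is already wrong by $\Omega(1/\sqrt K)$. So the factorial growth in (2) does occur under sparsity, with half its exponent.

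The first error need not be adversarial, because sampling noise supplies one. Let $\Sigma^{(\tau)}$ be the matrix of Theorem 4.2 with $d=3K+15$ and

$$
\lambda_j=(1-\tau)^{j-1}\quad(j\le K+1),\qquad\lambda_{K+1+i}=2^{-i}\lambda_K\quad(i\ge1).
$$

**Theorem 4.3.** *Let $\tau\le\tau_0$ and $K\ge2$. Let $\Sigma_1$ be the sample covariance $\widehat\Sigma$ of $n$ independent draws from $N(0,\Sigma^{(\tau)})$, where*

$$
n\le(200\,\tau)^{-K}.
$$

*With probability at least $0.9$, every run with stationary rounds and a rule from (6) has $\max_{k\le K}\|v_k-u_k\|\ge c\sqrt\tau$.*

**Remark 3.** Taking $\tau=1/(200K)$ gives the example in the introduction. There the eigenvectors of $\widehat\Sigma$ have error $O(K^{3/2}/\sqrt n)$ with probability $0.9$, by Lemmas 2.2 and 2.3. Taking $\tau$ constant instead gives a constant error from exponentially many samples.

Next we consider truncated power iteration (Yuan and Zhang, 2013). Each of its steps multiplies by $\Sigma_k$, keeps the ten entries of largest magnitude, and normalizes.

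**Theorem 4.4.** *Let $\Sigma_1=\Sigma^{(\tau)}$ with $\tau\le\tau_0$, and put $t_0=\tau^{-1}\log(1/\tau)$. There are starting vectors, the $k$-th having the support of $u_k$ and lying within $\tau$ of $u_k$, such that the following holds under any rule in (6). If every round uses $t<Kt_0/42$ steps of truncated power iteration, then some output has error greater than $\tau^{58}$. If also $t\ge4t_0$, then some output has error greater than $\tau^2$.*

**Remark 4.** Take $\tau=1/K$ and inverse-polynomial accuracy. The sub-routine agnostic count of Liao et al. (2024, Corollary 3.3) is then $O(K^2\log K)$ steps per round. Their Corollary 4.2 reduces it to $O(K^2)$ for power iteration. Theorem 4.4 gives $\Omega(K^2\log K)$, so with truncation the larger count is needed.

Finally, a different rule removes the growth. In *generalized deflation* (Mackey, 2008), round $k$ chooses $x_k\in\mathcal C$ outside $W_{k-1}=\operatorname{span}(x_1,\dots,x_{k-1})$. Let $q_k$ be the normalized component of $x_k$ orthogonal to $W_{k-1}$. The choice maximizes the added variance $q_k^\top\Sigma_1q_k$.

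**Theorem 4.5.** *Let $\Sigma$ satisfy Assumption 2.1, and let $\mathcal C$ be any set containing $u_1,\dots,u_K$. Run generalized deflation on a symmetric matrix $\Sigma_1=\Sigma+E$, solving round $k$ up to an additive error $\epsilon_k$ in the added variance. With $\mathcal T=\min_{k\le K}\mathcal T_k$, for all $k\le K$,*

$$
\sin^2\angle(q_k,u_k)\le\frac{8}{\mathcal T}\sum_{j\le K}\epsilon_j+\frac{32K\|E\|^2}{\mathcal T^2}.
$$

**Remark 5.** For the example in the introduction, $O(K^5)$ samples now suffice. The vector $q_k$ need not be 10-sparse, but keeping its ten largest entries at most doubles its distance to $u_k$.

### 4.1 How Does Sparsity Amplify an Error?

We now construct $\Sigma$. For each $j=-1,\dots,K+3$, take a block of three coordinates, with the orthonormal basis

$$
e_j=\tfrac1{\sqrt2}(1,1,0),\qquad f_j=\tfrac1{\sqrt2}(1,-1,0),\qquad g_j=(0,0,1).
$$

Put $\phi_0=\phi_1$ and $\phi_{K+1}=\phi_{K+2}=\phi_K$. For $1\le k\le K+1$, define

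$$
u_k=\frac1{N_k}\Big[e_k+\phi_kf_{k+1}+\phi_{k+1}(g_{k+2}+e_{k+2})+\phi_{k-1}(g_{k-2}-e_{k-2})\Big], \tag{7}
$$

where $N_k^2=1+\phi_k^2+2\phi_{k+1}^2+2\phi_{k-1}^2$.

Let $V_p=\operatorname{span}\{e_j,g_j,f_{j+1}:j\equiv p \bmod 2\}$, with the index $p$ read modulo 2. Then $u_k\in V_k$, so vectors of opposite parity are orthogonal. Also

$$
u_k^\top u_{k+2}\propto\phi_{k+1}-\phi_{k+1}=0,\qquad u_k^\top u_{k+4}\propto(g_{k+2}+e_{k+2})^\top(g_{k+2}-e_{k+2})=0.
$$

Vectors further apart have disjoint supports, so the family is orthonormal. The support $S_k$ of $u_k$ has ten elements, and every nonzero entry has magnitude at least $\phi_k/3$.

Complete the family to an orthonormal basis of $\mathbb R^{3K+15}$ with $2K+14$ vectors, each lying in $V_0$ or $V_1$. Give these the smallest eigenvalues. Place any remaining eigenvalues on extra coordinates. This defines $\Sigma$, and every $H_k$ preserves $V_0$ and $V_1$.

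To see the mechanism, suppose $v_{k-1}\approx u_{k-1}+au_k$. An unconstrained solver responds with $u_k-au_{k-1}$, which does not enlarge the error. The sparse solver cannot do this, because block $k-1$ lies outside $S_k$. It can, however, move along $e_{k+1}\approx u_{k+1}$. This direction has overlap about $\phi_k$ with $u_{k-1}$, and its relative curvature is of order $\phi_k^2$. The solver therefore moves a distance of order $|a|/\phi_k$. The new error has the same form as the old one, so the process repeats.

To state this precisely, let $L_k$ be the space of vectors supported on $S_k$ and orthogonal to $u_k$. For $p\in\mathbb R^d$, define $G_kp\in L_k$ by

$$
x^\top H_k\,G_kp=x^\top p\qquad\text{for all }x\in L_k.
$$

By (3), $G_k$ is well defined and $\|G_k\|\le1/\mathcal T_k$.

**Lemma 4.6.** *There are $\zeta_1,\dots,\zeta_K\in[\frac1{13},1]$ such that*

$$
\lambda_kG_ku_{k-1}=\frac{\zeta_k}{\phi_k}u_{k+1}+O(1)\quad(2\le k\le K),\qquad G_1u_2=\frac{\zeta_1}{\tau_1}\big(u_2+O(\phi_1)\big).
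$$

*Moreover, the principal submatrix of $\Sigma$ on $S_1$ has a unit eigenvector $w=u_2+O(\phi_1)$ in $L_1$, with eigenvalue $\mu\in[1-13\tau_1,1)$.*

### 4.2 Proof Overview of Theorems 4.2–4.4

Lemma 4.6 describes a linear response. We must show that nonlinear terms, older errors and noise cannot cancel it.

Let $\Sigma_1=\Sigma+E$, and let $\Pi_k$ be the coordinate projection onto $S_k$. Define

$$
a_k=v_k^\top u_{k+1},\qquad D_k=\Delta_k-E,\qquad r_k=\Pi_k(\Sigma_kv_k-\rho_kv_k).
$$

In particular $D_1=0$. We fix a small universal constant $\eta$, and then choose $\tau_0$ small in terms of $\eta$. Call round $k$ *primed* if its error along $u_{k+1}$ dominates, in the sense that

$$
\|v_k-u_k\|\le\frac{|a_k|}\eta,\qquad\|E\|+\|D_k\|\le\eta\lambda_k|a_k|,\qquad\|Q_kD_kQ_k\|\le\eta\phi_k\lambda_k|a_k|. \tag{8}
$$

**Lemma 4.7.** *Let $2\le k\le K$. Suppose that round $k-1$ is primed and that $\|v_{k-1}-u_{k-1}\|\le\eta^2\phi_{k-1}$.*

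*(a) We have $\|D_k\|=O(\lambda_k|a_{k-1}|/\eta)$.*

*(b) Suppose also that $v_k\in\mathcal C$, that $\|v_k-u_k\|\le\eta^2\phi_k$, and that*

$$
\|r_k\|+\|\Pi_kEu_k\|\le\eta\,\phi_k\lambda_{k-1}|a_{k-1}|. \tag{9}
$$

*Then round $k$ is primed, and $|a_k|\ge|a_{k-1}|/(14\phi_k)$.*

A vector of $\mathcal C$ within $\eta^2\phi_k<\phi_k/3$ of $u_k$ has support exactly $S_k$. So a stationary round with this accuracy has $r_k=0$.

The three theorems share one argument. We assume that all outputs are accurate, check that round 1 is primed, verify (9), and iterate Lemma 4.7. Appendix B gives the details and proves Theorem 4.5.

## 5 Conclusion and Future Work

When the sub-routine searches a set containing the true eigenvectors, Hotelling's deflation amplifies errors by $\sqrt{\lambda_j/\mathcal T_j}$ per round in the worst case. Sparsity alone produces this growth, up to a constant per round, and makes the sample size factorial in the number of components. Projection and Schur complement deflation share the problem, while generalized deflation does not.

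Our sparse lower bounds give the solver the true sparsity level. We do not know whether a solver allowed several times as many nonzero entries can be made equally unstable. The best constant per round for sparse PCA is also open, since we did not optimize $1/14$ or $\tau_0$.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.4

Rescale so that $\lambda_k=1$, and drop the index $k$. By (5), $F\le2\phi R$ and $\|\Delta\|\le3\phi R$.

**Locating $x$.** Write $x=\gamma u+y+z$ with $\gamma\ge0$, $y=P_kx$ and $z=Q_{k+1}x$. The hypothesis on $x$ says that $x^\top Hx\le x^\top\Delta x-u^\top\Delta u$. By (3),

$$
\|y\|^2+\tau\|z\|^2\le2\gamma\,y^\top\Delta u+y^\top\Delta(y+2z)+\big[(\gamma u+z)^\top\Delta(\gamma u+z)-u^\top\Delta u\big]. \tag{10}
$$

The bracket involves only $Q_k\Delta Q_k$, so the right side is $O(\phi R\|y\|+\tau R^2)$. Hence $\|y\|=O(\phi R)$, $\|z\|=O(R)$ and $1-\gamma=O(R^2)$.

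With these estimates, the last two terms of (10) are $O(\tau R^3)$. Also $\|P_k\Delta u\|\le F$, because each entry $u_j^\top\Delta u$ with $j<k$ occurs twice in $\|\Delta\|_F^2$. Thus

$$
\|y\|^2+\tau\|z\|^2\le2F\|y\|+O(\tau R^3).
$$

Completing the square gives

$$
\|z\|^2\le F^2/\tau+O(R^3),\qquad\|y\|\le2F+O(\phi R^{3/2}). \tag{11}
$$

Since $\tau\le1$, we also have $\|y\|^2+\|z\|^2\le2F\|y\|/\tau+O(R^3)$. Together with (11), this yields $\|x-u\|\le2F/\phi+O(R^{3/2})$.

**Deflating by $x$.** Put $\alpha=u^\top\Delta u$ and $\hat\rho=x^\top\Sigma_kx$. Since $\Sigma_k-\Sigma_{k+1}^*=\Delta+uu^\top$, expanding the square gives the identity

$$
\|\Sigma_k-\hat\rho xx^\top-\Sigma_{k+1}^*\|_F^2=\|\Delta\|_F^2+(1+2\alpha-\hat\rho^2)+2\hat\rho\;x^\top\Sigma_{k+1}^*x.
$$

The middle term is nonpositive, because $\hat\rho\ge1+\alpha>0$. Every unit vector within $O(R)$ of $u$ has Rayleigh quotient $1+O(R^2)$ for $\Sigma_k$, by (5). In particular $\hat\rho=1+O(R^2)$. Finally, $x^\top\Sigma_{k+1}^*x\le(1-\tau)\|z\|^2$. By (11),

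$$
\tfrac12\|\Sigma_k-\hat\rho xx^\top-\Sigma_{k+1}^*\|_F^2\le F^2+\frac{1-\tau}{\tau}F^2+O(R^3)=\frac{F^2}\tau+O(R^3).
$$

**Deflating by $v$.** Since $\delta\le R$, the vector $v$ is also within $O(R)$ of $u$, so $\rho=1+O(R^2)$. Therefore $\|\rho vv^\top-\hat\rho xx^\top\|_F\le\sqrt2\,\delta+O(R^2)$. The triangle inequality gives the bound on $F_{k+1}$. ∎

### A.2 Proof of Lemma 3.5

By (4), $\lambda_{i+1}R_{i+1}=\lambda_iR_i/\phi_{i+1}+\lambda_{i+1}\delta_{i+1}$. Hence

$$
R_i\le(1-\tau_i)\phi_{i+1}R_{i+1},\qquad\lambda_iR_i^2\le(1-\tau_i)\tau_{i+1}\,\lambda_{i+1}R_{i+1}^2.
$$

Multiply these over $i=j,\dots,k-1$, and use $(1-\tau)\sqrt\tau\le\frac12$ and $(1-\tau)\tau\le\frac14$. For $j<k$ we obtain

$$
R_j\le2^{-(k-j-1)}R_k,\qquad\lambda_jR_j^2\le4^{-(k-j-1)}\mathcal T_kR_k^2.
$$

This proves the first two claims, and it shows that $\sum_{j\le k}\sqrt{R_j}\le5\sqrt{R_k}$.

Now unroll the recursion for $y_j$. The terms $\lambda_j\delta_j$ contribute exactly $\lambda_kR_k$. The remaining terms have total magnitude

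$$
C\sum_{j\le k}\sqrt{R_j}\;\lambda_jR_j\prod_{i=j+1}^k\phi_i^{-1}\le C\lambda_kR_k\sum_{j\le k}\sqrt{R_j}\le5C\sqrt{R_k}\,\lambda_kR_k.\qquad∎
$$

### A.3 Proof of Theorem 3.1

The only property of $\hat u_k$ that we use is

$$
\hat u_k^\top\Sigma_k\hat u_k\ge u_k^\top\Sigma_ku_k, \tag{12}
$$

which holds because $u_k\in\mathcal C$. We prove by induction that (5) holds in round $k$ and that $\|v_k-u_k\|\le3R_k$. Note that $\Delta_1=0$.

Suppose both claims hold in all rounds $j<k$. Lemmas 3.4 and 3.5 give $|\rho_j|\le2\lambda_j$ and

$$
F_k\le(1+O(\sqrt{R_k}))\lambda_{k-1}R_{k-1}=(1+O(\sqrt{R_k}))\,\phi_k\lambda_k(R_k-\delta_k). \tag{13}
$$

Since $Q_ku_j=0$ for $j<k$, we have $Q_k\Delta_kQ_k=-\sum_{j<k}\rho_j(Q_kv_j)(Q_kv_j)^\top$ and $\|Q_kv_j\|\le3R_j$. By Lemma 3.5,

$$
\|Q_k\Delta_kQ_k\|\le18\sum_{j<k}\lambda_jR_j^2\le24\,\mathcal T_kR_k^2.
$$

So (5) holds in round $k$ when $c$ is small. Lemma 3.4 with $x=\hat u_k$, together with (13), now gives $\|v_k-u_k\|\le(2+O(\sqrt{R_k}))R_k\le3R_k$. ∎

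### A.4 Proof of Theorem 3.2

We construct $\hat u_k,v_k\in\operatorname{span}(u_{k-1},u_k,u_{k+1})$, with $u_0=0$, so that (12) holds and $\|v_k-\hat u_k\|\le\delta_k$. Once the earlier rounds have been constructed, Appendix A.3 shows that (5) holds in round $k$.

Put $\beta_1=0$ and $\beta_{k+1}=\rho_k(v_k^\top u_k)(v_k^\top u_{k+1})$. Among $v_1,\dots,v_{k-1}$, only $v_{k-1}$ has a component along $u_k$, and none has one along $u_{k+1}$. Therefore

$$
u_{k-1}^\top\Delta_ku_k=-\beta_k,\qquad\Delta_ku_{k+1}=0,\qquad|\beta_k|\le F_k.
$$

**Round $k$.** Rescale so that $\lambda_k=1$, and drop the index $k$ from scalars. Let $z=\beta/\phi-C_1R^{3/2}$ for a large universal constant $C_1$. Define

$$
x=\begin{cases}u_k-\beta u_{k-1}+zu_{k+1}&\text{if }z>0,\\u_k&\text{otherwise.}\end{cases}
$$

In the first case $z\le\beta/\phi\le2R$. With $\alpha=u_k^\top\Delta_ku_k$, we have

$$
x^\top\Sigma_kx-(1+\alpha)\|x\|^2=\beta^2-\tau z^2+\beta^2\,u_{k-1}^\top\Delta_ku_{k-1}-\alpha(\beta^2+z^2).
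$$

By (5), the last two terms are $O(\tau R^3)$, with a constant independent of $C_1$. Also $\beta^2-\tau z^2\ge C_1^2\tau R^3$. So for large $C_1$, the vector $\hat u_k=x/\|x\|$ satisfies (12) in both cases.

Let $v_k$ be the normalization of $x+\delta u_{k+1}$. Normalization is 1-Lipschitz on vectors of norm at least 1, so $\|v_k-\hat u_k\|\le\delta$. Moreover,

$$
v_k^\top u_{k+1}\ge\beta/\phi+\delta-O(R^{3/2}),\qquad\beta_{k+1}=(1+O(R^2))\,v_k^\top u_{k+1}.
$$

Undo the rescaling and apply the reversed form of Lemma 3.5. This gives $\beta_{k+1}\ge(1-O(\sqrt{R_k}))\lambda_kR_k$. Hence $\|v_k-u_k\|\ge v_k^\top u_{k+1}\ge R_k/2$.

**The set.** Take $\mathcal C=\{u_j,\hat u_j:j\le K\}$. By Lemma 3.4, a maximizer over $\mathcal C$ in round $k$ lies within $O(c)$ of $\pm u_k$. Each $\hat u_j$ lies within $O(c)$ of $u_j$, so the only candidates are $u_k$ and $\hat u_k$. By (12), $\hat u_k$ is a maximizer. ∎

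## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.6

Rescale so that $\lambda_k=1$, and drop the index from $H,G,\tau,\phi$. Put $e=e_{k+1}$ and $Y=\operatorname{span}(f_{k-2},f_k,f_{k+2})$.

The space $L_k$ is the direct sum of $\operatorname{span}(e)\oplus Y\subset V_{k+1}$ and a subspace of $V_k$. The matrix $H$ does not couple the two. So for $p\in V_{k+1}$, the vector $Gp$ is found by solving a system on $\operatorname{span}(e)\oplus Y$.

We estimate the blocks of this system. First, by Assumption 4.1,

$$
e^\top He\le1-\frac{1-\tau}{N_{k+1}^2}\le\tau+\phi_{k+1}^2+2\phi_{k+2}^2+2\phi_k^2\le13\tau.
$$

Since $0\preceq H\preceq I$, it follows that $\|He\|=O(\phi)$.

Second, among $u_k,\dots,u_{K+1}$, only $u_{k+1}$ has a component in $Y$, and its norm is $O(\phi)$. The completing vectors have eigenvalues at most $\frac12$. Hence $f^\top Hf\ge\frac13\|f\|^2$ for $f\in Y$.

The Schur complement $\sigma=\min_{f\in Y}(e+f)^\top H(e+f)$ is at most $13\tau$, and it is at least $\tau$ by (3). Set $\zeta_k=\tau/\sigma$. If $p_Y$ denotes the projection of $p$ onto $Y$, block elimination gives

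$$
Gp=\xi e+O(\phi|\xi|+\|p_Y\|),\qquad\xi=\frac{e^\top p+O(\phi\|p_Y\|)}\sigma.
$$

For $p=u_{k-1}$ we have $e^\top p=\phi+O(\phi^3)$. For $p=u_{k+1}$ we have $e^\top p=1+O(\phi^2)$. In both cases $\|p_Y\|=O(\phi)$. Since $e=u_{k+1}+O(\phi)$, both formulas follow.

Finally, let $k=1$, and let $w$ minimize $w^\top Hw$ over unit vectors of $\operatorname{span}(e)\oplus Y$. Then $w$ is an eigenvector of the principal submatrix on $S_1$, and $\tau\le w^\top Hw\le13\tau$. The triangle inequality for the seminorm $\sqrt{x^\top Hx}$ gives $\|w_Y\|=O(\phi)$. So $w=u_2+O(\phi)$ for a suitable sign. ∎

### B.2 Proof of Lemma 4.7

In this proof the implied constants do not depend on $\eta$, and we assume $\phi_j\le\eta^3$ for all $j$. Rescale so that $\lambda_k=1$. Write $\phi=\phi_k$, $a=a_{k-1}$ and $h=v_{k-1}-u_{k-1}$. Then $\lambda_{k-1}=1+O(\phi^2)$, and

$$
|a|\le\|h\|\le|a|/\eta,\qquad\|h\|^2\le\frac{|a|}\eta\cdot\eta^2\phi_{k-1}=O(\eta\phi|a|),\qquad\|\Delta_{k-1}\|=O(\eta|a|).
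$$

**The deflated matrix.** By Lemma C.1,

$$
D_k=D_{k-1}-u_{k-1}p^\top-p\,u_{k-1}^\top+O(\eta\phi|a|),
$$

where $p$ equals $\lambda_{k-1}h$ or $\Sigma_{k-1}^*h$, up to $O(\eta|a|)$. In both cases $u_k^\top p=a+O(\eta|a|)$. Using (8) for round $k-1$ and $Q_ku_{k-1}=0$, we get

$$
\|D_k\|=O(|a|/\eta),\qquad D_ku_k=-au_{k-1}+O(\eta|a|),\qquad\|Q_kD_kQ_k\|=O(\eta\phi|a|). \tag{14}
$$

This proves (a).

**The next vector.** Under the hypotheses of (b), $v_k$ has support $S_k$. Write $v_k=\gamma(u_k+b)$ with $b\in L_k$. Then $\|b\|=O(\eta^2\phi)$ and $\gamma=1-O(\phi^2)$. By (8) and (14), $\|\Delta_kb\|=O(\eta\phi|a|)$. The definition of $r_k$ reads

$$
\Pi_k(\Sigma_k^*+D_k+E-\rho_kI)(u_k+b)=r_k/\gamma. \tag{15}
$$

Take the inner product of (15) with $u_k$. By (9) and (14), $\rho_k=1+O(\eta\phi|a|)$. Taking the inner product with any $x\in L_k$ then gives

$$
x^\top H_kb=x^\top D_ku_k+O(\eta\phi|a|\,\|x\|).
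$$

Split $x=P_kx+Q_kx$. Apply the second estimate in (14) to the first part and the third estimate to the second part:

$$
x^\top H_kb=-a\,x^\top u_{k-1}+O(\eta|a|)\big(\|P_kx\|+\phi\|x\|\big).
$$

By (3), both $\|P_kx\|$ and $\phi\|x\|$ are at most $\sqrt{x^\top H_kx}$. Choose $x=b+aG_ku_{k-1}$. By the definition of $G_k$,

$$
x^\top H_kx=x^\top H_kb+a\,x^\top u_{k-1}=O(\eta|a|)\sqrt{x^\top H_kx}.
$$

Hence $\|x\|=O(\eta|a|/\phi)$, and Lemma 4.6 yields

$$
b=-\frac a\phi\big(\zeta_ku_{k+1}+O(\eta)\big).
$$

Since $\zeta_k\ge\frac1{13}$, for small $\eta$ we get $|a_k|\ge|a|/(14\phi)$ and $\|v_k-u_k\|\le\|b\|\le2|a_k|$. Substituting $|a|\le14\phi|a_k|$ into (14) gives

$$
\|E\|+\|D_k\|=O(\phi/\eta)\,|a_k|,\qquad\|Q_kD_kQ_k\|=O(\eta\phi^2)\,|a_k|.
$$

As $\phi\le\eta^3$, round $k$ is primed. ∎

### B.3 Proof of Theorem 4.2

Take $c=\eta^2$ and $v_1=(u_1+\delta e_2)/\sqrt{1+\delta^2}$. Since $e_2\in L_1$, this is a unit vector supported on $S_1$. It satisfies $\|v_1-u_1\|\le\delta$ and $a_1\ge\delta/2$. As $E=D_1=0$, round 1 is primed.

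If some $\|v_k-u_k\|$ exceeds $c\phi_k$, we are done. Otherwise $r_k=0$ for all $k\ge2$, so Lemma 4.7 applies in every round. Hence

$$
\|v_K-u_K\|\ge|a_K|\ge\frac\delta2\prod_{j=2}^K\frac1{14\phi_j}.\qquad∎
$$

### B.4 Proof of Theorem 4.3

Put $\phi=\sqrt\tau$, $E=\widehat\Sigma-\Sigma$ and $y=G_1u_2$.

**A likely event.** There is a universal constant $M$, independent of $\eta$, such that with probability at least $0.9$,

$$
|y^\top Eu_1|\ge\frac1{M\tau\sqrt n},\qquad\max_{k=1,2}\|\Pi_kE\Pi_k\|\le\frac M{\sqrt n},\qquad\|E\|\le M\max\Big\{\frac1{\sqrt{\tau n}},\frac1{\tau n}\Big\}. \tag{16}
$$

For the first bound, $y\perp u_1$ implies that $y^\top X_i$ and $u_1^\top X_i$ are independent. So $y^\top Eu_1$ has the law of $\sqrt{y^\top\Sigma y}\;Z\chi_n/n$, where $Z$ is standard normal and independent of the chi variable $\chi_n$. Lemma 4.6 gives $\sqrt{y^\top\Sigma y}\ge1/(14\tau)$. Also $|Z|\chi_n/\sqrt n$ is bounded away from zero in probability, uniformly in $n$.

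The second bound follows from Markov's inequality, since each entry of $E$ has mean zero and variance at most $2/n$. The third follows from Lemma 2.3, Markov's inequality and $\operatorname{tr}\Sigma\le2/\tau$.

We take $\eta$ small in terms of $M$. Assume (16), and suppose that all errors are at most $\eta^2\phi$. Then every $v_k$ has support $S_k$, and $r_k=0$.

**Round 1 is primed.** Write $v_1=\gamma(u_1+b)$ with $b\in L_1$ and $\|b\|=O(\eta^2\phi)$. Equation (15) with $k=1$ gives $\rho_1=1+O(M/\sqrt n)$ and

$$
x^\top H_1b=x^\top Eu_1+O\big(M\|b\|\|x\|/\sqrt n\big)\qquad\text{for all }x\in L_1.
$$

Taking $x=b$ and using (3) gives $\|b\|=O(M/(\tau\sqrt n))$. Taking $x=y$, the left side equals $u_2^\top b$, and $\|y\|\le1/\tau$. Therefore

$$
|a_1|\ge\frac1{2M\tau\sqrt n},\qquad\|v_1-u_1\|=O(M^2)|a_1|\le|a_1|/\eta. \tag{17}
$$

Since $|a_1|\le1$, (17) forces $\tau n\ge1$. Then (16) gives $\|E\|\le2M^2\phi|a_1|\le\eta|a_1|/15$. So round 1 is primed.

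**The later rounds.** For $k=2$, condition (9) holds because

$$
\|\Pi_2Eu_2\|\le M/\sqrt n\le2M^2\tau|a_1|\le\eta\phi|a_1|.
$$

Each application of Lemma 4.7 multiplies $\lambda_j|a_j|$ by at least $1/(15\phi)$. So for $k\ge3$, the right side of (9) is at least $\eta|a_1|/15\ge\|E\|$, and (9) holds again. By induction,

$$
\eta^2\phi\ge|a_K|\ge\frac{(14\phi)^{-(K-1)}}{2M\tau\sqrt n}.
$$

This gives $n\ge(196\tau)^{-(K-1)}/(4M^2\eta^4\tau^3)>(200\tau)^{-K}$, a contradiction. ∎

### B.5 Proof of Theorem 4.4

Here $\eta$ is fixed and is absorbed into the implied constants. Start round 1 at the normalization of $u_1+\tau w$, with $w$ from Lemma 4.6. Start each later round at $u_k$ itself.

Suppose that $\|\Delta_k\|=O(\tau\lambda_k)$ and that an iterate $x$ is within $O(\tau)$ of $u_k$. Then $\Sigma_kx/\lambda_k=u_k+O(\tau)$. The nonzero entries of $u_k$ have magnitude at least $\sqrt\tau/3$, so truncation selects $S_k$. As long as these conditions hold, the sub-routine is ordinary power iteration on $\Pi_k\Sigma_k\Pi_k$.

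**Round 1.** The $i$-th iterate is proportional to $u_1+\tau\mu^iw$. Hence round 1 is primed, and

$$
|a_1|\ge\tfrac12\tau\mu^t\ge\tfrac12\tau\exp(-14\tau t).
$$

If $t<4t_0$, this exceeds $\tau^{58}$. So let $t\ge4t_0$, and suppose that all errors are at most $\tau^2$.

**Round $k\ge2$.** Suppose that round $k-1$ is primed, and rescale so that $\lambda_k=1$. Lemma 4.7(a) gives $\|\Delta_k\|=O(|a_{k-1}|)=O(\tau^2)$.

The matrix $\Pi_k\Sigma_k^*\Pi_k$ has top eigenpair $(1,u_k)$, and its other eigenvalues lie in $[0,1-\tau]$. By Lemma 2.2, the top eigenvector $\tilde u$ of $\Pi_k\Sigma_k\Pi_k$ makes an angle $O(|a_{k-1}|/\tau)=O(\tau)$ with $u_k$. The other eigenvalues have magnitude at most $1-\tau/2$ times the top one.

Each step therefore multiplies the tangent of the angle to $\tilde u$ by at most $1-\tau/2$. All iterates stay within $O(\tau)$ of $u_k$, and

$$
\|r_k\|=O\big(\exp(-\tau t/2)\,|a_{k-1}|/\tau\big)=O(\tau|a_{k-1}|).
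$$

So (9) holds, and Lemma 4.7(b) applies.

By induction, and since $14\sqrt\tau\le\tau^{1/3}$,

$$
\tau^2\ge|a_K|\ge\tfrac12\tau\exp(-14\tau t)\,\tau^{-(K-1)/3}.
$$

This forces $14\tau t\ge\frac K3\log(1/\tau)$, which is $t\ge Kt_0/42$. ∎

### B.6 Proof of Theorem 4.5

Put $\nu=\|E\|$ and $B=2\sum_j\epsilon_j+8K\nu^2/\mathcal T$. The claim is that $\sin^2\angle(q_k,u_k)\le4B/\mathcal T$, so we may assume $B\le\mathcal T/2$.

Let $\Omega_k$ project onto $W_k$, and define

$$
\ell_k=\operatorname{tr}\big[\Sigma(P_{k+1}-\Omega_k)\big],\qquad\hat\ell_k=\operatorname{tr}\big[\Sigma_1(P_{k+1}-\Omega_k)\big],\qquad\Theta_k=\frac{\|P_{k+1}-\Omega_k\|_F}{\sqrt2}.
$$

Lemma C.2 gives $\mathcal T\Theta_k^2\le\ell_k$. The matrix $P_{k+1}-\Omega_k$ has rank at most $2k$, so

$$
|\hat\ell_k-\ell_k|\le2\nu\sqrt k\,\Theta_k\le\ell_k/2+2k\nu^2/\mathcal T.
$$

Hence $\ell_k\le2\hat\ell_k+4k\nu^2/\mathcal T$. We prove by induction that

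$$
\hat\ell_k\le\sum_{j\le k}\epsilon_j+2k\nu^2/\mathcal T, \tag{18}
$$

which implies $\ell_k\le B$. The case $k=1$ holds because $u_1\in\mathcal C$.

Let $k\ge2$. By interlacing, the $i$-th eigenvalue of the compression of $\Sigma$ to $W_{k-1}$ is at most $\lambda_i$. The shortfalls sum to $\ell_{k-1}\le\mathcal T/2$. So every unit vector $w\in W_{k-1}$ satisfies $w^\top\Sigma w\ge\lambda_k+\mathcal T/2$. In particular $u_k\notin W_{k-1}$, and $u_k$ is a feasible choice in round $k$.

Choose a unit vector $w\in W_{k-1}$ such that $W_{k-1}\cap w^\perp$ is orthogonal to $u_k$. Write $w=\cos\theta\,\tilde w+\sin\theta\,u_k$, where $\tilde w\perp u_k$ is a unit vector. Then $\tilde w^\top\Sigma\tilde w\ge\lambda_k+\mathcal T/2$ as well. The projector onto $W_{k-1}+\operatorname{span}(u_k)$ is

$$
\Omega_{k-1}-ww^\top+\tilde w\tilde w^\top+u_ku_k^\top.
$$

The added variance in round $k$ equals $\operatorname{tr}[\Sigma_1(\Omega_k-\Omega_{k-1})]$. Comparing $x_k$ with $u_k$ therefore gives

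$$
\hat\ell_k-\hat\ell_{k-1}-\epsilon_k\le w^\top\Sigma_1w-\tilde w^\top\Sigma_1\tilde w\le-\frac{\mathcal T}2\sin^2\theta+2\nu|\sin\theta|\le\frac{2\nu^2}{\mathcal T}.
$$

Here we used that $ww^\top-\tilde w\tilde w^\top$ has nuclear norm $2|\sin\theta|$. This proves (18).

Finally, $q_kq_k^\top-u_ku_k^\top=(\Omega_k-P_{k+1})-(\Omega_{k-1}-P_k)$. Taking Frobenius norms gives $\sin\angle(q_k,u_k)\le\Theta_k+\Theta_{k-1}\le2\sqrt{B/\mathcal T}$. ∎

## C Auxiliary Lemmas

**Lemma C.1.** *Let $v_k=u_k+h$ be a unit vector, and suppose that $\omega=\|h\|+\|\Delta_k\|/\lambda_k\le\frac1{10}$. Under each rule in (6),*

$$
\Delta_{k+1}=\Delta_k-u_kp^\top-p\,u_k^\top+O(\lambda_k\omega^2).
$$

*Here $p=\lambda_kh+O(\|\Delta_k\|)$ for Hotelling's rule, and $p=\Sigma_k^*h+O(\|\Delta_k\|)$ for the other two.*

*Proof.* Rescale so that $\lambda_k=1$. Write $A=\Sigma_k$, $u=u_k$ and $v=v_k$, and put $\alpha=u^\top\Delta_ku$ and $m=\Sigma_k^*h+\Delta_ku$. Since $u^\top h=-\|h\|^2/2$,

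$$
Av=u+m+O(\omega^2),\qquad\rho_k=1+\alpha+O(\omega^2).
$$

The three rules subtract from $A$ the matrices

$$
\rho_kvv^\top,\qquad v(Av)^\top+(Av)v^\top-\rho_kvv^\top,\qquad(Av)(Av)^\top/\rho_k.
$$

Each equals $uu^\top+up^\top+pu^\top+O(\omega^2)$. For the first, $p=h+\alpha u/2$. For the other two, $p=m-\alpha u/2$. Since $\Sigma_{k+1}^*=\Sigma_k^*-uu^\top$, the claim follows. ∎

**Lemma C.2** (curvature; Vu and Lei, 2013). *For every orthogonal projector $\Omega$ of rank $k$,*

$$
\operatorname{tr}[\Sigma(P_{k+1}-\Omega)]\ge\tfrac12\mathcal T_k\|P_{k+1}-\Omega\|_F^2.
$$

*Proof.* Put $\omega_j=u_j^\top\Omega u_j\in[0,1]$. Then $\sum_{j\le k}(1-\omega_j)=\sum_{j>k}\omega_j=\frac12\|P_{k+1}-\Omega\|_F^2$. The trace equals $\sum_{j\le k}\lambda_j(1-\omega_j)-\sum_{j>k}\lambda_j\omega_j$, which is at least $\lambda_k-\lambda_{k+1}$ times this common value. ∎
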